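\documentclass[aps,10pt,reprint,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof that Random Quantum Circuit Seeds Avoid Mode Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Hirviniemi, Basheer and Cope that local observables of their random circuit family have at least inverse polynomial variance. Averaging over all but the last two rounds of rotations turns the output into a product state, and the theorem then follows from the positive definiteness of one $4\times4$ matrix. The argument treats all $k$-local observables at once and allows arbitrary diagonal entangling gates.
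\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background and Motivation}

Expectation values of random quantum circuits tend to concentrate. In variational algorithms this is the barren plateau problem \cite{McClean}, and one remedy is to draw the rotation angles close to zero \cite{Zhang,Wang}. In a generative model whose features are expectation values, concentration means that almost every random seed gives the same output, a failure known as \emph{mode collapse}. Hirviniemi, Basheer and Cope \cite{HBC} proposed a family of circuits, with logarithmic depth and Gaussian angles of constant variance, as seeds for such models. Their main theorem rules out mode collapse: on $n$ qubits, the expectation value of a $k$-local observable has variance at least $n^{-O(k)}$.

The proof in \cite{HBC} works in the Heisenberg picture and has three parts. It first computes the mean of each Pauli string, with a separate lemma for strings containing $X$ or $Y$. It then carries a second moment estimate backwards through the circuit, distinguishing cases according to the letters of the string. Finally, for strings of $Z$ operators, it shows that enough remains after the squared mean is subtracted. This layer-by-layer method comes from \cite{Zhang} and was sharpened in \cite{Chang}; related arguments appear in \cite{Wang,Kulshrestha}. The general bounds of \cite{Mhiri} concern angles in a range that shrinks with the size of the circuit, and so do not cover constant variance.

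In this paper, we average first and square afterwards. By Jensen's inequality, averaging over the early layers can only decrease the variance, and this average is a product state in which the entangling gates no longer appear. What remains is a question about one qubit. No second moment is propagated through the circuit, the mean of the observable is never computed, and no cases are distinguished. The argument also applies directly to linear combinations of Pauli strings, whereas the estimates of \cite{HBC} are written for one string at a time.

The individual ingredients are known. That a Gaussian rotation averages to a dephasing channel is a textbook fact \cite{NC}, and the first moment formula of \cite{HBC} amounts to saying that the fully averaged output is a product state. Partial averages are used to bound variances from below in \cite{Mhiri} and, for out-of-time-order correlators, in \cite{MeleOTOC}. That the last layers of a circuit can be enough to prevent concentration was shown for non-unital noise in \cite{MeleNoise}, and layers of single-qubit rotations are used to decorrelate Pauli terms in \cite{Letcher}. Treating an ensemble of product states through the tensor power of a single-qubit second moment is familiar from classical shadows \cite{HKP}. Our contribution is to notice that, with the average stopped two rounds before the end, these facts give the whole theorem.

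Section \ref{sec:model} recalls the circuits, Section \ref{sec:collapse} states the theorem and explains the idea, and Section \ref{sec:conclusions} discusses the scope of the method. The complete proof is in Appendix \ref{app:proof}. Appendix \ref{app:extra} contains two supplements on which the proof does not depend.

\section{Model Structure}\label{sec:model}
\subsection{The Generative Circuit}

We work in the most general setting of \cite{HBC}, that of its Appendix B. The circuit acts on $\rho_0=|0^n\rangle\langle0^n|$ and has the form
\[
U(\gamma)=R_{L+2}\,R_{L+1}\,U'_LR_L\cdots U'_1R_1 ,
\]
where
\[
R_l=\bigotimes_{j=1}^n e^{-i\gamma_{l,j}X/2}\quad(1\le l\le L+1),\qquad
R_{L+2}=\bigotimes_{j=1}^n e^{-i\gamma_{L+2,j}Y/2}.
\]
The angles $\gamma_{l,j}$ are independent $\mathcal N(0,\tau^2)$ variables with $\tau>0$. We call $\theta_j=\gamma_{L+1,j}$ and $\varphi_j=\gamma_{L+2,j}$ the \emph{final angles}.

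The entangling layers $U'_l$ are arbitrary unitaries diagonal in the computational basis. They may be fixed, or random and independent of the angles, in which case expectations and variances include this randomness. The model proposed in \cite{HBC} has $L=O(\log n)$, constant $\tau$, and CZ gates placed on the edges of random graphs.

\subsection{Local Observables}

Write $\rho(\gamma)=U(\gamma)\rho_0U(\gamma)^\dagger$. A Hermitian operator $O$ defines the feature $f(\gamma)=\Tr[O\rho(\gamma)]$, and is \emph{$k$-local} if it acts non-trivially on at most $k$ qubits. Sums of such operators with different supports are covered in Appendix \ref{app:extra}.

The variance of $f$ scales with $O$ and ignores multiples of the identity, so any lower bound requires a normalisation. Expanding $O=\sum_Pc_PP$ in Pauli strings, we set
\[
\|O\|_*^2=\sum_{P\ne I}c_P^2 .
\]
Every non-identity Pauli string has $\|P\|_*=1$. The weight $|P|$ of a string is its number of non-identity letters.

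\section{Avoiding Mode Collapse}\label{sec:collapse}

A polynomial number of shots resolves a feature only to inverse polynomial precision, which motivates the following definition from \cite{HBC}.

\begin{definition}
A sequence of features $f_n$, one for each number of qubits, exhibits \emph{mode collapse} if $\Var[f_n]$ decays faster than every inverse power of $n$.
\end{definition}

We prove the following explicit form of Theorem 1 of \cite{HBC}. Its last sentence is the extension to general depth given as a corollary in Appendix B of that paper.

\begin{theorem}\label{th:main}
Let $O$ be a $k$-local observable and let $\kappa=(1-e^{-2\tau^2})^2/8$. For every depth $L$, every $\tau>0$ and all diagonal entangling layers,
\begin{equation}\label{eq:main}
\Var\big[\Tr(O\rho(\gamma))\big]\ \ge\ \big(\kappa\,e^{-L\tau^2}\big)^k\,\|O\|_*^2 .
\end{equation}
In particular, for $\|O\|_*=1$ the variance is at least $n^{-O(k)}$ when $L=O(\log n)$ and $\tau$ is constant. The same holds at any depth, provided that $1/\mathrm{poly}(n)\le\tau^2=O(\log n/L)$.
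\end{theorem}

The condition $\tau^2\ge1/\mathrm{poly}(n)$ is implicit in \cite{HBC} and cannot be dropped. Indeed, with trivial entangling layers and $O=X_1$ we have $|f|\le|\sin\varphi_1|$, so the variance is at most $\tau^2$.

The idea of the proof is to follow the average state forwards. On average, a random $X$-rotation only shortens a Bloch vector lying on the $Z$ axis. The average state therefore stays diagonal, and diagonal gates do nothing to it. The final rotations then point the Bloch vectors in independent random directions. These directions range over the whole sphere, and no non-zero affine function vanishes on a sphere. Hence the single-qubit second moment matrix has a positive smallest eigenvalue, and on $k$ qubits this eigenvalue is raised to the power $k$. For constant $\tau$ its positivity is all that is needed; we estimate it only to cover the case where $\tau$ depends on $n$.

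\section{Conclusions and further directions}\label{sec:conclusions}

We have reduced the absence of mode collapse in the circuits of \cite{HBC} to a statement about a single qubit. The first $L$ layers enter only through their average output, which makes the proof easy to adapt. For example, if every qubit is depolarised with probability $p$ after each of these layers, the average Bloch vectors shrink by a further factor $(1-p)^L$, and \eqref{eq:main} holds with an extra factor $(1-p)^{2kL}$.

Like the proof in \cite{HBC}, ours does not cover general Clifford entangling gates, for which we refer to \cite{Chang}. It also has no bearing on the evidence in \cite{HBC} that the circuits are hard to simulate, because the variance it finds belongs to a conditional mean that is easy to compute classically. It would be interesting to know how much variance is left once the best efficiently computable approximation is subtracted from a feature.

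\appendix

\section{Proof of the Variance Bound}\label{app:proof}

Here we prove Theorem \ref{th:main}. For $x\sim\mathcal N(0,\tau^2)$ we use the standard identities
\begin{equation}\label{eq:trig}
\E[\sin x]=0,\qquad \E[\cos x]=e^{-\tau^2/2},\qquad
s:=\E[\sin^2x]=\tfrac12\big(1-e^{-2\tau^2}\big).
\end{equation}
Thus $\kappa=s^2/2$. Put $t=e^{-L\tau^2/2}$, and attach to qubit $j$ the column vector
\[
r_j=(r_{j,I},\,r_{j,X},\,r_{j,Y},\,r_{j,Z})^T
=(1,\ \cos\theta_j\sin\varphi_j,\ -\sin\theta_j,\ \cos\theta_j\cos\varphi_j)^T .
\]
Its last three entries are the direction into which the final two rotations turn the $Z$ axis. The vectors $r_j$ are independent and identically distributed.

\begin{lemma}\label{le:mean}
Given the final angles, the average output is the product state
\[
\E[\rho(\gamma)\mid\theta,\varphi]
=\bigotimes_{j=1}^n\frac{I+t\,(r_{j,X}X+r_{j,Y}Y+r_{j,Z}Z)}{2}.
\]
\end{lemma}

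\begin{proof}
The right-hand side does not involve the $U'_l$, so we may take them to be fixed. Let $\sigma(u)=(I+uZ)/2$, so that $\rho_0=\sigma(1)^{\otimes n}$. An $X$-rotation by $x$ sends $Z$ to $Z\cos x-Y\sin x$. By \eqref{eq:trig}, a round of independent $X$-rotations therefore sends $\sigma(u)^{\otimes n}$ on average to $\sigma(e^{-\tau^2/2}u)^{\otimes n}$. This state is diagonal, so $U'_l$ leaves it unchanged. Different rounds are independent and can be averaged in turn, which gives $\sigma(t)^{\otimes n}$ after $L$ layers. Applying the final two rotations yields the formula.
\end{proof}

\begin{lemma}\label{le:gram}
Every eigenvalue of $G=\E[r_jr_j^T]$ is at least $\kappa$.
\end{lemma}

\begin{proof}
Entries that are odd in $\theta_j$ or in $\varphi_j$ average to zero, so \eqref{eq:trig} gives
\begin{equation}\label{eq:G}
G=\begin{pmatrix}
1&0&0&e^{-\tau^2}\\
0&s(1-s)&0&0\\
0&0&s&0\\
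e^{-\tau^2}&0&0&(1-s)^2
\end{pmatrix}.
\end{equation}
The two middle diagonal entries are at least $s^2$, since $s\le1/2$. The block formed by the four corners has determinant $(1-s)^2-(1-2s)=s^2$ and trace between $1$ and $2$, so both of its eigenvalues are at least $s^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Label the qubits so that $O$ acts on the first $k$, and expand $O-\E[f]\,I=\sum_Pa_PP$ over $P\in\{I,X,Y,Z\}^k$. Whatever the value of $\E[f]$, we have $a_P=c_P$ for $P\neq I$. Let $b$ be the real vector with entries $b_P=t^{|P|}a_P$. By Lemma \ref{le:mean},
\[
\E\big[f-\E[f]\ \big|\ \theta,\varphi\big]=b^T(r_1\otimes\cdots\otimes r_k).
\]
Jensen's inequality, the independence of the $r_j$ and Lemma \ref{le:gram} now give
\[
\Var[f]\ \ge\ \E\Big[\big(b^T(r_1\otimes\cdots\otimes r_k)\big)^2\Big]
\ =\ b^TG^{\otimes k}b\ \ge\ \kappa^k\,b^Tb\ \ge\ (\kappa t^2)^k\,\|O\|_*^2 ,
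\]
which is \eqref{eq:main}. In both regimes of the theorem, $L\tau^2=O(\log n)$ and $\kappa=\Theta(\min\{1,\tau^4\})\ge1/\mathrm{poly}(n)$. Hence $\kappa t^2\ge n^{-O(1)}$, with an exponent independent of $k$.
\end{proof}

\section{Sums of Local Terms and Constants for Pauli Strings}\label{app:extra}

\subsection{Sums of Local Terms}

The term ``$k$-local'' is also used for any real linear combination of Pauli strings of weight at most $k$. The bound $n^{-O(k)}$ remains true with this meaning.

\begin{theorem}
If $O=\sum_{|P|\le k}c_PP$, then $\Var[f]\ge\big(\kappa e^{-L\tau^2}/(3n)\big)^k\,\|O\|_*^2$.
\end{theorem}

\begin{proof}
Let $\tilde P$ be the string $P$ with every $Z$ replaced by $Z-te^{-\tau^2}I$. This change of basis does not raise weights, so $O=\sum_{|P|\le k}\tilde c_P\tilde P$ for some real $\tilde c_P$. With $\tilde r_j=r_j-(0,0,0,e^{-\tau^2})^T$, Lemma \ref{le:mean} gives
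\[
\E[f\mid\theta,\varphi]=\sum_{|P|\le k}\tilde c_P\,t^{|P|}\prod_{j=1}^n\tilde r_{j,P_j}.
\]
By \eqref{eq:G}, $\E[\tilde r_j\tilde r_j^T]=\mathrm{diag}\big(1,\,s(1-s),\,s,\,s^2\big)$. The products above are therefore orthogonal, and the one with $P=I$ is constant. By Jensen's inequality,
\[
\Var[f]\ \ge\ (st)^{2k}\sum_{P\ne I}\tilde c_P^{\,2}.
\]
There are at most $(3n)^k$ non-identity strings of weight at most $k$, and each satisfies $\|\tilde P\|_*^2\le2^k$. The triangle and Cauchy--Schwarz inequalities give $\|O\|_*^2\le(6n)^k\sum_{P\ne I}\tilde c_P^{\,2}$. Since $s^2=2\kappa$, the claim follows.
\end{proof}

\subsection{Constants for Pauli Strings}

For a single Pauli string, the intermediate estimates of \cite{HBC} have sharper constants than \eqref{eq:main}. We can recover them by averaging over less. In addition to the final angles, condition on the absolute values of all earlier angles. Their signs are still independent and uniform, so the sines still average to zero. The proof of Lemma \ref{le:mean} then applies with $t$ replaced on qubit $j$ by $t_j=\prod_{l=1}^L\cos\gamma_{l,j}$.

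Let $O=P$ contain the letters $X$, $Y$ and $Z$ respectively $k_1$, $k_2$ and $k_3$ times, with $k=k_1+k_2+k_3$. The conditional mean of $f$ is now $g=\prod_{j:P_j\ne I}t_j\,r_{j,P_j}$, which up to sign is a product of sines and cosines of independent angles. By \eqref{eq:trig}, $\E[f]=\E[g]$ equals $e^{-k(L+2)\tau^2/2}$ if $k_1=k_2=0$ and vanishes otherwise, while
\[
\E[f^2]\ \ge\ \E[g^2]\ =\ s^{k_1+k_2}(1-s)^{k_1+2k_3+kL}.
\]
These are the two moment estimates reached by the proofs in Appendix B of \cite{HBC}, and from which its variance bounds are derived.

\end{document}
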